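# THE EXACT LINEAR CONVERGENCE RATE OF THE BREGMAN PROXIMAL POINT ALGORITHM WITH SMOOTH STRONGLY CONVEX KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free worst-case linear rate of the Bregman proximal point algorithm when the kernel is $\alpha$-strongly convex and $\beta$-smooth and the objective is $\mu$-strongly convex relative to the kernel. For a proximal parameter $\lambda>0$, the rate of the iterates is the positive root $\rho$ of
$$(1+\lambda\mu)\rho^2+\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}\,\lambda\mu\,\rho=1,$$
and the rate of the function values is $\rho^2$. For these kernels, this improves the rates of Guo and Zhu and removes their lower threshold on $\lambda$. The upper bound comes from a Lyapunov inequality that holds for arbitrary positive parameters. For every choice of $N$ parameters, we construct a problem in dimension $N+1$ on which this inequality is an equality at all $N$ steps. For every constant parameter, we construct one finite-dimensional problem on which the distance to the solution is multiplied by exactly $\rho$ at every iteration.

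**Keywords.** Bregman proximal point algorithm; Linear convergence; Relative strong convexity; Worst-case analysis.

## 1. Introduction

We are concerned with the convex program
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
in which $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. The proximal point algorithm (PPA) for (1.1) goes back to Martinet [1] and Rockafellar [2]. Censor and Zenios [3] replaced its quadratic term by the Bregman distance $D_h$ of a kernel $h$. This gives the Bregman PPA (BPPA),
$$x_{k+1}=\arg\min_x\Big\{f(x)+\frac1{\lambda_k}D_h(x,x_k)\Big\},\qquad \lambda_k>0. \tag{1.2}$$
Its convergence and sublinear rate are classical [4, 5], and an example showing that the sublinear rate is tight can be found in [6].

Suppose that $f$ is $\mu$-strongly convex relative to $h$ in the sense of [7], that $x^*$ is its minimizer, and that $\lambda_k\ge\lambda>0$. For Legendre kernels, Guo and Zhu [8, Theorem 3.1] proved that
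$$E(x_k)\le(1+\lambda\mu)^{-k}E(x_0),\qquad E(x):=f(x)-f(x^*)+\mu D_h(x^*,x). \tag{1.3}$$
In the Euclidean case, (1.3) gives the factor $(1+\lambda\mu)^{-1/2}$ for the iterates, whereas the true factor is $(1+\lambda\mu)^{-1}$. To address this gap, they considered $\alpha$-strongly convex and $\beta$-smooth kernels. With $\kappa=\beta/\alpha$, they showed [8, Theorem 3.3] that
$$\|x_k-x^*\|\le\Big(\frac{\kappa}{1+\lambda\mu}\Big)^k\|x_0-x^*\|\qquad\text{if }\lambda\mu>\kappa-1. \tag{1.4}$$

The factor in (1.3) also appears in the recent analysis of the stochastic BPPA [9, Theorem 5.4]. For Bregman gradient methods, linear rates that involve the symmetry coefficient of [10] were obtained under weaker growth conditions in [11, 12]. For explicit mirror descent with smooth strongly convex kernels, rate bounds were derived in [14, 15] by the quadratic-constraint method of [13]. As far as we know, the exact linear rate of (1.2) for this class of kernels has not been determined.

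We determine it here. Put
$$c=\frac{2\sqrt\kappa}{1+\kappa},\qquad \rho(t)=\frac{2}{ct+\sqrt{c^2t^2+4(1+t)}},\qquad P_k=\prod_{j=0}^{k-1}\rho(\lambda_j\mu). \tag{1.5}$$
For all positive parameters $\lambda_0,\dots,\lambda_{N-1}$, we prove that
$$P_N\le\sup\frac{\|x_N-x^*\|}{\|x_0-x^*\|}\le\sqrt{\kappa(\kappa+1)}\,P_N. \tag{1.6}$$
The supremum is over all dimensions, all $\alpha$-strongly convex $\beta$-smooth kernels, all objectives that are $\mu$-strongly convex relative to the kernel, and all $x_0\ne x^*$. For an explicit Lyapunov function equivalent to $E$, the worst-case ratio is exactly $P_N^2$. For a constant parameter, the factor $\rho(\lambda\mu)$ is attained at every iteration by one fixed finite-dimensional problem.

When $\kappa>1$, the number $\rho(\lambda\mu)$ is strictly smaller than both $(1+\lambda\mu)^{-1/2}$ and $\kappa/(1+\lambda\mu)$, and strictly larger than $(1+\lambda\mu)^{-1}$. Thus neither (1.3) nor (1.4) has the optimal factor for these kernels. On the other hand, the Euclidean factor can fail, even asymptotically, for kernels whose condition number is arbitrarily close to one.

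Several ideas in the proofs come from earlier work. The upper bound starts from the two subgradient inequalities used in [8] and combines them with a quadratic constraint on $\nabla h$, in the spirit of [13–15]. Lyapunov functions with negative quadratic corrections are familiar from the triple momentum method [16]. The lower bounds use convex interpolation [17], which was applied to Bregman methods in [18], and the classical device of activating one coordinate per step [19]. Self-similar trajectories attaining an exact asymptotic rate were recently constructed for Nesterov's method by Pokutta and Stellato [20], and circulant Gram matrices were used for the heavy-ball method in [21].

Section 2 collects the definitions and auxiliary lemmas. Section 3 proves the upper bounds and then constructs the worst-case problems. Section 4 concludes the paper.

## 2. Preliminary

Throughout, $0<\alpha\le\beta$ and $\mu>0$. We use the constants
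$$\kappa=\frac\beta\alpha,\qquad c=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta},\qquad \delta=\frac{\beta-\alpha}{\beta+\alpha},\qquad \nu=\frac{2\alpha\beta}{\alpha+\beta}.$$
They satisfy $c^2=1-\delta^2=2\nu/(\alpha+\beta)$. For a sequence $\{u_k\}$, we write $\Delta u_k=u_k-u_{k+1}$.

**Definition 2.1.** The class $\mathcal H_{\alpha,\beta}(\mathbb R^n)$ consists of the differentiable $\alpha$-strongly convex functions $h:\mathbb R^n\to\mathbb R$ with $\beta$-Lipschitz gradient. The Bregman distance of such a function is
$$D_h(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle.$$

**Definition 2.2.** [7, 8] Let $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$. A proper, lower semicontinuous, convex function $f$ is *$\mu$-strongly convex relative to $h$* if
$$f(w)\ge f(x)+\langle v,w-x\rangle+\mu D_h(w,x)\qquad\text{for all }w,x\in\mathbb R^n,\ v\in\partial f(x). \tag{2.1}$$

Such a function is coercive and has a unique minimizer $x^*$. Every subproblem (1.2) then has a unique solution.

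**Lemma 2.1.** ([4, Lemma 3.1], [19, Section 2.1]) *Let $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$, let $w,x,x'\in\mathbb R^n$, and put $d=\nabla h(x)-\nabla h(x')$. Then*

(i) $D_h(w,x)-D_h(w,x')=D_h(x',x)+\langle d,x'-w\rangle$;

(ii) $\frac\alpha2\|x-x'\|^2\le D_h(x',x)\le\frac\beta2\|x-x'\|^2$, $\ D_h(x',x)\ge\frac1{2\beta}\|d\|^2$, *and* $\|d\|\ge\alpha\|x-x'\|$;

(iii) $\langle d,x-x'\rangle\ge\frac\nu2\|x-x'\|^2+\frac1{\alpha+\beta}\|d\|^2$.

Expanding the square shows that (iii) is equivalent to
$$\|d-\nu(x-x')\|\le\delta\|d\|. \tag{2.2}$$

The next two lemmas contain the algebra behind the rate.

**Lemma 2.2.** *The function $\rho(\cdot)$ in (1.5) is decreasing on $(0,\infty)$. For $t>0$, put $q=1+t$, $\rho=\rho(t)$ and $R=1/\rho$. Then*
$$R^2-1=t(1+cR),\qquad \frac{1-\rho^2}{1-1/q}=q\rho(\rho+c)=1+c\rho, \tag{2.3}$$
$$\frac1q\le\rho<\frac1{\sqrt q},\qquad \rho\le\frac1{cq},\qquad cR\le1+c^2t. \tag{2.4}$$
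*Moreover, $\rho=1/q$ if and only if $\alpha=\beta$.*

*Proof.* Monotonicity is clear from (1.5). The number $\rho$ is the positive root of $q\rho^2+ct\rho=1$, which gives (2.3) and $q\rho^2<1$. By (2.3),
$$\frac1{q\rho}=\frac{\rho+c}{1+c\rho}\in[c,1],$$
and this quotient equals $1$ exactly when $c=1$. Finally, $R=ct+q\rho$, so $cR=c^2t+cq\rho\le c^2t+1$. □

**Lemma 2.3.** *Let $t,q,R$ be as in Lemma 2.2 and let $m=1+cR$. For $y,y',z,z'\in\mathbb R^n$, put*
$$s=y-qy',\qquad \bar y=y-R^2y',\qquad \bar z=z-R^2z'.$$
*Then $ms-\bar y=cR(y-y')$, and*
$$\begin{aligned}&t\Big[\|y\|^2-\|z\|^2-R^2\big(\|y'\|^2-\|z'\|^2\big)\Big]+2\langle s,\bar y-\bar z\rangle\\&\qquad=\frac{R^2}{m}\Big(\delta^2\|y-y'\|^2-\|z-z'\|^2\Big)+\frac1m\|ms-\bar z\|^2.\end{aligned} \tag{2.5}$$

*Proof.* Since $tm=R^2-1$, we have $mq-R^2=m-1=cR$. This proves the first claim. Expansion gives
$$tm\big(\|y\|^2-R^2\|y'\|^2\big)=R^2\|y-y'\|^2-\|\bar y\|^2,$$
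and the same identity holds for $z,z',\bar z$. Hence $m$ times the left side of (2.5) equals
$$R^2\big(\|y-y'\|^2-\|z-z'\|^2\big)+\|ms-\bar z\|^2-\|ms-\bar y\|^2.$$
It remains to use the first claim and $1-c^2=\delta^2$. □

To construct kernels we use the following sufficient condition. It is a convenient form of smooth strongly convex interpolation [17], and we include the short proof.

**Lemma 2.4.** *Let $\alpha<\beta$, and let $\{x_k\}_{k\ge0}$ and $\{y_k\}_{k\ge0}$ be sequences in $\mathbb R^n$ that tend to $0$. Put $u_k=\beta x_k-y_k$ and $v_k=y_k-\alpha x_k$. If*
$$\langle\Delta u_i,\Delta v_j\rangle\ge0\qquad\text{for all }i,j\ge0, \tag{2.6}$$
*then there is $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$ with $\nabla h(0)=0$ and $\nabla h(x_k)=y_k$ for all $k$.*

*Proof.* Define $\phi_0=0$ and $\phi_{k+1}=\phi_k-\langle v_k,\Delta u_k\rangle$. Telescoping gives
$$\phi_i-\phi_j-\langle v_j,u_i-u_j\rangle=\begin{cases}\sum_{i\le l\le r<j}\langle\Delta u_l,\Delta v_r\rangle,& i<j,\\[2pt] \sum_{j\le r<l<i}\langle\Delta u_l,\Delta v_r\rangle,& i>j.\end{cases}$$
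Both sums are nonnegative. Therefore $\phi(u)=\sup_j\{\phi_j+\langle v_j,u-u_j\rangle\}$ is proper, lower semicontinuous and convex, with $\phi(u_k)=\phi_k$ and $v_k\in\partial\phi(u_k)$.

Its Moreau envelope $\Phi(w)=\min_u\{\phi(u)+\frac12\|w-u\|^2\}$ is convex and has the $1$-Lipschitz gradient $I-\operatorname{prox}_\phi$; see [22, Chapter 12]. In particular, $\nabla\Phi(u_k+v_k)=v_k$. Since $u_k+v_k=(\beta-\alpha)x_k$, the function
$$h(x)=\frac\alpha2\|x\|^2+\frac1{\beta-\alpha}\Phi\big((\beta-\alpha)x\big)$$
belongs to $\mathcal H_{\alpha,\beta}(\mathbb R^n)$ and satisfies $\nabla h(x_k)=\alpha x_k+v_k=y_k$. Continuity gives $\nabla h(0)=0$. □

## 3. Exact Linear Convergence Rate for the Bregman PPA

We write $t_k=\lambda_k\mu$, $q_k=1+t_k$, $\rho_k=\rho(t_k)$ and $R_k=1/\rho_k$, so that $P_k=\rho_0\cdots\rho_{k-1}$ and $P_0=1$. Our Lyapunov function is
$$V(x)=\frac{f(x)-f(x^*)}{\mu}+D_h(x^*,x)-\frac{\alpha\beta}{\alpha+\beta}\|x-x^*\|^2. \tag{3.1}$$
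It differs from $E/\mu$ only in the last term, and it does not depend on the proximal parameters.

**Theorem 3.1.** *Let $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$, and let $f$ be $\mu$-strongly convex relative to $h$. Let $\{x_k\}$ be generated by (1.2) with arbitrary $\lambda_k>0$. Then*
$$V(x_{k+1})\le\rho_k^2\,V(x_k)\qquad\text{for all }k\ge0. \tag{3.2}$$
*Consequently,*
$$f(x_k)-f(x^*)+\mu D_h(x^*,x_k)\le(1+\kappa)P_k^2\,\big\{f(x_0)-f(x^*)+\mu D_h(x^*,x_0)\big\}, \tag{3.3}$$
$$\|\nabla h(x_k)-\nabla h(x^*)\|^2\le(\alpha+\beta)P_k^2\,V(x_0). \tag{3.4}$$

*Proof.* Subtracting a linear function from $h$ does not change $D_h$. After a translation we may therefore assume that $x^*=0$ and $\nabla h(0)=0$. Define
$$g(x)=\frac{f(x)-f(0)}\mu-D_h(x,0).$$
Then $g(0)=0$, and (2.1) with $0\in\partial f(0)$ gives $g\ge0$. For $x\in\mathbb R^n$, put $y=\nabla h(x)$ and $z=y-\nu x$. Since $D_h(x,0)+D_h(0,x)=\langle x,y\rangle$,
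$$V(x)=g(x)+\langle x,y\rangle-\frac\nu2\|x\|^2=g(x)+\frac{\|y\|^2-\|z\|^2}{2\nu}. \tag{3.5}$$
Parts (ii) and (iii) of Lemma 2.1 now yield
$$V(x)\ge\frac{\|\nabla h(x)\|^2}{\alpha+\beta}\ge\frac{\alpha^2}{\alpha+\beta}\|x\|^2. \tag{3.6}$$

Fix $k$ and drop it from $t_k,q_k,R_k$. Let $x,y,z$ correspond to $x_k$, and let $x',y',z'$ correspond to $x_{k+1}$. We use the notation of Lemma 2.3. The optimality condition of (1.2) is $(y-y')/\lambda_k\in\partial f(x')$. Insert this subgradient into (2.1) and use the identity
$$D_h(w,0)-D_h(x',0)=D_h(w,x')+\langle y',w-x'\rangle.$$
Because $(y-y')/t-y'=s/t$, the result is
$$g(w)\ge g(x')+\frac1t\langle s,w-x'\rangle\qquad\text{for all }w. \tag{3.7}$$

If $f(x)=+\infty$, then (3.2) is trivial. Otherwise, add (3.7) at $w=x$ to $R^2-1$ times (3.7) at $w=0$. This gives
$$g(x)-R^2g(x')\ge\frac1t\langle s,x-R^2x'\rangle=\frac1{\nu t}\langle s,\bar y-\bar z\rangle.$$
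Combining this with (3.5) and (2.5), we find
$$2\nu t\big[V(x)-R^2V(x')\big]\ge\frac{R^2}m\Big(\delta^2\|y-y'\|^2-\|z-z'\|^2\Big)+\frac1m\|ms-\bar z\|^2.$$
The right side is nonnegative by (2.2). This proves (3.2).

Estimate (3.4) follows from (3.2) and (3.6). Inequality (3.6) also gives $\frac\nu2\|x\|^2\le\kappa V(x)$ for every $x$. Hence $\mu V\le E\le(1+\kappa)\mu V$, and (3.3) follows. □

The next result bounds the iterates in terms of the initial distance alone, even if $f(x_0)=+\infty$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $x_0\in\mathbb R^n$ and $k\ge1$,*
$$(P_k^{-2}-1)V(x_k)+2D_h(x^*,x_k)\le2D_h(x^*,x_0), \tag{3.8}$$
*and*
$$\|x_k-x^*\|\le\sqrt{\kappa(\kappa+1)}\,P_k\,\|x_0-x^*\|. \tag{3.9}$$
*If $\lambda_j\ge\lambda>0$ for all $j$, then $P_k\le\rho(\lambda\mu)^k$.*

*Proof.* Keep the notation of the preceding proof, and put $d=y-y'$. By (3.7) at $w=0$, we have $tg(x')\le\langle d-ty',x'\rangle$. Hence (3.5) gives
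$$tV(x')\le\langle d,x'\rangle-\frac{\nu t}2\|x'\|^2\le\min\Big\{\langle d,x'\rangle,\ \frac{\|d\|^2}{2\nu t}\Big\}.$$
By parts (i) and (ii) of Lemma 2.1,
$$2D_h(0,x)-2D_h(0,x')\ge2\langle d,x'\rangle+\frac{\|d\|^2}\beta\ge t\Big(2+\frac{2\nu}\beta t\Big)V(x').$$
Now $2\nu/\beta\ge c^2$, and Lemma 2.2 gives $t(2+c^2t)\ge t(1+cR)=R^2-1$. Thus, for every $j\ge0$,
$$(R_j^2-1)V(x_{j+1})\le2D_h(0,x_j)-2D_h(0,x_{j+1}).$$
For $j<k$, (3.2) shows that the left side is at least $(P_j^2-P_{j+1}^2)V(x_k)/P_k^2$. Summing over $j=0,\dots,k-1$ proves (3.8).

Both $V(x_k)$ and $2D_h(0,x_k)$ are at least $\frac{\alpha^2}{\alpha+\beta}\|x_k\|^2$, while $2D_h(0,x_0)\le\beta\|x_0\|^2$. So (3.8) implies (3.9). The last claim holds because $\rho(\cdot)$ is decreasing. □

**Remark 3.1.** Let $t=\lambda\mu$ and $\rho=\rho(t)$. If $\kappa=1$, then $\rho=1/(1+t)$ is the classical factor [2]. If $\kappa>1$, then Lemma 2.2 and the inequality $c>\kappa^{-1/2}$ give
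$$\frac1{1+t}<\rho<\min\Big\{\frac1{\sqrt{1+t}},\ \frac{\sqrt\kappa}{1+t}\Big\}.$$
So the factors in (1.3) and (1.4) are both improved, and no threshold on $\lambda$ is needed.

One can also refine the proof of [8, Theorem 3.2] with the symmetry coefficient $\tau=\inf_{x\ne w}D_h(x,w)/D_h(w,x)$ of [10]. Keeping the term $D_h(x_{k+1},x^*)$ there gives the factor $[1+(1+\tau)t]^{-1}$ for $D_h(x^*,x_k)$. However, $\mathcal H_{\alpha,\beta}(\mathbb R)$ contains a kernel with $\tau\le\kappa^{-1/2}$: take $\beta x^2/2$ for $x\le0$ and $\alpha x^2/2$ for $x\ge0$, and test the points $-1$ and $\sqrt\kappa$. By contrast, (2.3) gives
$$\rho^2=\frac1{1+(1+c/\rho)t},\qquad \frac c\rho>\kappa^{-1/2}.$$
Thus $\rho^2$ is also smaller than what this refinement guarantees over the class. As $t\to\infty$, it has order $t^{-2}$ instead of $t^{-1}$.

We now show that no smaller factor is possible. Both of our worst-case problems have the following form, where $\iota_C$ is the indicator function of $C$.

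**Proposition 3.1.** *Let $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$ satisfy $\nabla h(0)=0$, and let $C$ be a nonempty closed convex cone. Then $f=\mu h+\iota_C$ is $\mu$-strongly convex relative to $h$, its minimizer is $0$, and (3.5) holds with $g=\iota_C$. Moreover, $x_k$ and $x_{k+1}$ satisfy (1.2) if and only if the vector $s=\nabla h(x_k)-q_k\nabla h(x_{k+1})$ satisfies*
$$x_{k+1}\in C,\qquad\langle s,x_{k+1}\rangle=0,\qquad\langle s,w\rangle\le0\quad\text{for all }w\in C. \tag{3.10}$$

*Proof.* We have $\partial f=\mu\nabla h+N_C$, where $N_C$ is the normal cone. This gives (2.1) and $0\in\partial f(0)$, and $g=\iota_C$ follows from the definition of $g$. The optimality condition of (1.2) reads $s\in N_C(x_{k+1})$, which is (3.10). □

**Theorem 3.3.** *Let $0<\alpha<\beta$, $\mu>0$, $N\ge1$ and $\lambda_0,\dots,\lambda_{N-1}>0$. There are $h\in\mathcal H_{\alpha,\beta}(\mathbb R^{N+1})$ and $x_0\in\mathbb R^{N+1}_+\setminus\{0\}$ such that $f=\mu h+\iota_{\mathbb R^{N+1}_+}$ has minimizer $x^*=0$, and the iterates (1.2) satisfy*
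$$V(x_k)=P_k^2\,V(x_0)>0,\qquad \|x_k-x^*\|\ge P_k\|x_0-x^*\|\qquad(0\le k\le N).$$
*Moreover, (3.4) is an equality for $k=N$.*

*Proof.* **Step 1: the trajectory.** Let $e_0,\dots,e_N$ be the standard basis, and let $\Pi_k$ be the orthogonal projection onto the span of $e_0,\dots,e_k$. Put
$$a_k=1/q_k,\quad b_k=\rho_k^2\quad(k<N),\qquad a_N=b_N=0.$$
By Lemma 2.2, $b_k\le a_k<1$, and
$$1\le\frac{1-b_k}{1-a_k}\le1+c\quad(k\le N),\qquad \frac{a_k(1-b_k)}{b_k(1-a_k)}=1+cR_k>1+c\quad(k<N). \tag{3.11}$$
Let $\zeta=\delta/(1+c\rho_0)\in(0,1)$. For numbers $\omega_1,\dots,\omega_N\ge0$ to be chosen, define
$$y_0=e_0+\sum_{j=1}^N\omega_je_j,\qquad z_0=\zeta e_0+\sum_{j=1}^N\omega_je_j,$$
$$\Delta y_k=(1-a_k)\Pi_ky_k,\qquad \Delta z_k=(1-b_k)\Pi_kz_k\qquad(0\le k\le N).$$
Thus step $k$ multiplies the coordinates $0,\dots,k$ of $y_k$ by $a_k$ and those of $z_k$ by $b_k$. It leaves the other coordinates unchanged. In particular, $y_{N+1}=z_{N+1}=0$. Extend both sequences by zero and put $x_k=(y_k-z_k)/\nu$.

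For $i<j\le N$, we have $\Pi_i\Delta y_j=A_{ij}\Delta y_i$ and $\Pi_i\Delta z_j=B_{ij}\Delta z_i$, where
$$A_{ij}=\frac{1-a_j}{1-a_i}\prod_{l=i}^{j-1}a_l,\qquad B_{ij}=\frac{1-b_j}{1-b_i}\prod_{l=i}^{j-1}b_l>0.$$
By (3.11),
$$\frac{A_{ij}}{B_{ij}}=\frac{1-a_j}{1-b_j}\cdot\frac{a_i(1-b_i)}{b_i(1-a_i)}\prod_{i<l<j}\frac{a_l}{b_l}>1. \tag{3.12}$$

We choose the numbers $\omega_k$ successively so that
$$\|\Delta z_k\|=\delta\|\Delta y_k\|\qquad(0\le k\le N). \tag{3.13}$$
For $k=0$, this follows from (2.3) and the definition of $\zeta$. Suppose that it holds for $k-1$, and note that $\Delta y_{k-1}$ and $\Delta z_{k-1}$ depend only on $\omega_1,\dots,\omega_{k-1}$. Then
$$\delta^2\|\Delta y_k\|^2-\|\Delta z_k\|^2=\big(A_{k-1,k}^2-B_{k-1,k}^2\big)\|\Delta z_{k-1}\|^2-\omega_k^2\big[(1-b_k)^2-\delta^2(1-a_k)^2\big].$$
The first term on the right is nonnegative by (3.12). The square bracket is positive because $b_k\le a_k$ and $\delta<1$. Hence some $\omega_k\ge0$ makes the right side zero.

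**Step 2: the kernel.** The vectors $u_k,v_k$ of Lemma 2.4 satisfy
$$\delta y_k-z_k=\frac{2\alpha}{\alpha+\beta}u_k,\qquad \delta y_k+z_k=\frac{2\beta}{\alpha+\beta}v_k.$$
So (3.13) gives $\langle\Delta u_i,\Delta v_i\rangle=0$. For $i<j\le N$, the vectors $\Delta y_i$ and $\Delta z_i$ lie in the range of $\Pi_i$. Therefore (3.12) and (3.13) give, for both choices of signs,
$$\begin{aligned}\langle\delta\Delta y_i\mp\Delta z_i,\ \delta\Delta y_j\pm\Delta z_j\rangle&=\langle\delta\Delta y_i\mp\Delta z_i,\ \delta A_{ij}\Delta y_i\pm B_{ij}\Delta z_i\rangle\\&=\frac{A_{ij}-B_{ij}}2\,\|\delta\Delta y_i\mp\Delta z_i\|^2\ge0.\end{aligned}$$
All increments with index larger than $N$ vanish, so (2.6) holds. Lemma 2.4 provides $h\in\mathcal H_{\alpha,\beta}(\mathbb R^{N+1})$ with $\nabla h(0)=0$ and $\nabla h(x_k)=y_k$.

**Step 3: the iteration and the equalities.** We have $0\le z_k\le y_k$ coordinatewise, so $x_k\in\mathbb R^{N+1}_+$. Fix $k<N$ and use the notation of the proof of Theorem 3.1. By construction, $x$ and $x'$ lie in the range of $\Pi_k$, and
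$$s=-t\sum_{j>k}\omega_je_j,\qquad \bar z=-(R^2-1)\sum_{j>k}\omega_je_j.$$
Consequently,
$$s\le0\ \text{ coordinatewise},\qquad \langle s,x\rangle=\langle s,x'\rangle=0,\qquad ms=\bar z. \tag{3.14}$$
By Proposition 3.1, $x_0,\dots,x_N$ are BPPA iterates, and $2\nu V(x_k)=\|y_k\|^2-\|z_k\|^2$.

By (3.13) and (3.14), the right side of (2.5) vanishes. So does $\langle s,\bar y-\bar z\rangle=\nu\langle s,x-R^2x'\rangle$. Hence $V(x)=R^2V(x')$. Also, $V(x_0)=(1-\zeta^2)/(2\nu)>0$.

For $k=N$, (3.13) reads $\|z_N\|=\delta\|y_N\|$. Thus $V(x_N)=\|y_N\|^2/(\alpha+\beta)$, which gives equality in (3.4).

**Step 4: the distances.** Put $\theta_k=\nu\|x_k\|^2/(2V(x_k))$, so that $\langle x_k,y_k\rangle=(1+\theta_k)V(x_k)$. It suffices to show that $\theta_k\ge\theta_0$ for $k\le N$.

Let $k<N$. From $ms=\bar z$ and Lemma 2.3,
$$\nu(R^2x'-x)=\bar z-\bar y=cR(y-y').$$
Take the inner product with $R^2x'+x$. Using $y-y'=s+ty'=(s+ty)/q$, together with (3.14) and $V(x)=R^2V(x')$, we obtain
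$$2(R^2\theta_{k+1}-\theta_k)=ctR\Big(1+\theta_{k+1}+\frac{1+\theta_k}q\Big).$$
Since $ctR=R^2-q$, this becomes
$$q\theta_{k+1}=\theta_k+ct\,\frac{R(1+q)}{R^2+q}\ge\theta_k+ct.$$
The inequality holds because $R(1+q)-R^2-q=(R-1)(q-R)\ge0$.

Finally, $\zeta\ge\delta/(1+c)\ge(1-c)/(1+c)$, so $\theta_0=(1-\zeta)/(1+\zeta)\le c$. Hence $\theta_k\ge\theta_0$ implies $\theta_{k+1}\ge(\theta_0+t\theta_0)/q=\theta_0$, and the claim follows by induction. □

**Corollary 3.1.** *For all $0<\alpha\le\beta$, $\mu>0$ and $\lambda_0,\dots,\lambda_{N-1}>0$, the bounds (1.6) hold. Over the same problems, with $x_0\in\operatorname{dom}f\setminus\{x^*\}$, the maximum of $V(x_N)/V(x_0)$ is $P_N^2$.*

*Proof.* The upper bounds are Theorems 3.1 and 3.2. For $\alpha<\beta$, the lower bounds are Theorem 3.3. For $\alpha=\beta$, take $h=\frac\alpha2\|\cdot\|^2$ and $f=\mu h$, so that $x_k=P_kx_0$. □

The problem in Theorem 3.3 depends on $N$. This leaves open the possibility that each fixed problem eventually converges faster. The last theorem rules this out.

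**Theorem 3.4.** *Let $0<\alpha<\beta$, $\mu>0$, $\lambda>0$ and $\rho=\rho(\lambda\mu)$. There are an integer $n$, a kernel $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$, a polyhedral cone $C\subset\mathbb R^n$ and a point $x_0\in C\setminus\{0\}$ with the following property. The function $f=\mu h+\iota_C$ has minimizer $x^*=0$, and the iterates (1.2) with $\lambda_k\equiv\lambda$ satisfy, for all $k\ge0$,*
$$\|x_k-x^*\|=\rho^k\|x_0-x^*\|,\qquad f(x_k)-f(x^*)\ge\frac{\mu\alpha}2\rho^{2k}\|x_0-x^*\|^2.$$

*Proof.* Put $q=1+\lambda\mu$ and $\varepsilon=\kappa^{-1/2}$, and define
$$\ell=\frac1{q\rho}=\frac{\rho+c}{1+c\rho}\in(\rho,1),\qquad p=\frac{\rho+\varepsilon}{1+\varepsilon\rho}\in(0,1).$$
Since $c=2\varepsilon/(1+\varepsilon^2)$, we have $\ell=(p+\varepsilon)/(1+\varepsilon p)$ and $\rho=(p-\varepsilon)/(1-\varepsilon p)$. Substitution shows that
$$\frac{(1-pr)^2}{1-r^2}=\frac{1-p^2}{1-\varepsilon^2},\qquad \frac{(r-p)^2}{1-r^2}=\varepsilon^2\,\frac{1-p^2}{1-\varepsilon^2}\qquad\text{for }r\in\{\rho,\ell\}. \tag{3.15}$$

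For a scalar or vector sequence indexed by $\mathbb Z$, let $(L_r\gamma)_j=\gamma_j-r\gamma_{j-1}$. For an even real sequence $\gamma$, define
$$\sigma_j=(1+\rho^2)\gamma_j-\rho(\gamma_{j-1}+\gamma_{j+1}),$$
$$(G\gamma)_j=(L_\ell L_\rho^2\gamma)_{j+1},\qquad (K\gamma)_j=\sigma_{j+1}-2p\sigma_j+p^2\sigma_{j-1}.$$
The maps $G$ and $K$ are linear. The entry $(G\gamma)_j$ involves only $\gamma_{j-2},\dots,\gamma_{j+1}$, and $(K\gamma)_j$ involves only $\gamma_{j-2},\dots,\gamma_{j+2}$.

**Step 1: reduction to a Gram matrix.** Suppose that $\gamma$ is even and $n$-periodic, and that
$$(\gamma_{i-j})_{i,j=0}^{n-1}\text{ is positive definite},\qquad G\gamma\ge0,\qquad (G\gamma)_0=0,\qquad K\gamma\ge0. \tag{3.16}$$
Choose a basis $\xi_0,\dots,\xi_{n-1}$ of $\mathbb R^n$ with $\langle\xi_i,\xi_j\rangle=\gamma_{i-j}$, and extend it periodically. Put
$$\chi_k=\xi_{k-1}-\rho\xi_k,\qquad x_k=\rho^k\chi_k,\qquad y_k=\sqrt{\alpha\beta}\,\rho^k(\xi_k-\rho\xi_{k-1}).$$
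Then $\langle\chi_i,\chi_j\rangle=\sigma_{j-i}$ and $\chi_0\ne0$. Hence $\|x_k\|=\rho^k\|x_0\|>0$.

The vectors of Lemma 2.4 are
$$u_k=\beta(1+\varepsilon\rho)\rho^k(\xi_{k-1}-p\xi_k),\qquad v_k=\sqrt{\alpha\beta}\,(1+\varepsilon\rho)\rho^k(\xi_k-p\xi_{k-1}).$$
Therefore $\langle\Delta u_i,\Delta v_j\rangle$ is a positive multiple of
$$\langle\chi_i-p\chi_{i+1},\ \chi_{j+1}-p\chi_j\rangle=(K\gamma)_{j-i}\ge0.$$
Lemma 2.4 provides $h\in\mathcal H_{\alpha,\beta}(\mathbb R^n)$ with $\nabla h(0)=0$ and $\nabla h(x_k)=y_k$.

Let $C$ be the convex cone generated by $\chi_0,\dots,\chi_{n-1}$. It contains every $x_k$. We have
$$y_{j-1}-qy_j=-q\sqrt{\alpha\beta}\,\rho^j(L_\ell L_\rho\xi)_j,\qquad \langle\chi_i,\xi_j\rangle=(L_\rho\gamma)_{j-i+1}.$$
Hence
$$\langle\chi_i,\ y_{j-1}-qy_j\rangle=-q\sqrt{\alpha\beta}\,\rho^j(G\gamma)_{j-i}\le0,$$
with equality for $i=j$. By Proposition 3.1, $\{x_k\}$ is the BPPA sequence of $f=\mu h+\iota_C$. Moreover, $f(x_k)-f(0)=\mu D_h(x_k,0)\ge\frac{\mu\alpha}2\|x_k\|^2$. It remains to find $\gamma$ satisfying (3.16).

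**Step 2: a summable sequence.** Define $\psi_j=0$ for $j<0$, and
$$\sum_{j\ge0}\psi_jw^j=\frac1{(1-\ell w)(1-\rho w)^2}.$$
For $j\ge0$, the numbers $\psi_j$ are positive and decay geometrically. The sequence $L_\ell L_\rho^2\psi$ equals $1$ at index $0$ and vanishes elsewhere.

Put $\gamma^0_j=\sum_i\psi_i\psi_{i+j}$. This sequence is even and summable, and
$$\sum_j\gamma_j^0w^j=|1-\ell w|^{-2}|1-\rho w|^{-4}>0\qquad(|w|=1). \tag{3.17}$$
Moreover, $(G\gamma^0)_j=\psi_{-j-1}$, so
$$(G\gamma^0)_j=0\quad(j\ge0),\qquad (G\gamma^0)_j>0\quad(j<0). \tag{3.18}$$

The sequence $\sigma^0$ associated with $\gamma^0$ is $\sigma_j^0=\sum_i(L_\rho\psi)_i(L_\rho\psi)_{i+j}$, where $(L_\rho\psi)_i=(\ell^{i+1}-\rho^{i+1})/(\ell-\rho)$ for $i\ge0$. Summing the geometric series gives, for $j\ge0$,
$$\sigma_j^0=\Lambda\Big(\frac{\ell^{j+1}}{1-\ell^2}-\frac{\rho^{j+1}}{1-\rho^2}\Big),\qquad \Lambda=\frac1{(\ell-\rho)(1-\ell\rho)}.$$
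The right side takes the same value at $j=-1$ and $j=1$, so the formula also holds for $j=-1$. Using evenness and (3.15), we get, for $j\ge0$,
$$(K\gamma^0)_{-j}=\Lambda\,\frac{1-p^2}{1-\varepsilon^2}\,(\ell^j-\rho^j),\qquad (K\gamma^0)_j=\varepsilon^2(K\gamma^0)_{-j}.$$
Thus
$$(K\gamma^0)_0=0,\qquad (K\gamma^0)_j>0\quad(j\ne0). \tag{3.19}$$

**Step 3: uniformly strict inequalities.** Put $\gamma_j^1=\sum_{i\le|j|-3}\psi_i$. This sequence is even and vanishes for $|j|\le2$. As $|j|\to\infty$, it converges geometrically to $\Psi=(1-\ell)^{-1}(1-\rho)^{-2}$.

For $j\ge-2$ we have $\gamma_j^1=\sum_{i\le j-3}\psi_i$. It follows that
$$(G\gamma^1)_0=(G\gamma^1)_1=(K\gamma^1)_0=0,\qquad (G\gamma^1)_j=1\quad(j\ge2). \tag{3.20}$$
As $|j|\to\infty$, we also have $(G\gamma^1)_j\to1$ and $(K\gamma^1)_j\to\Psi(1-\rho)^2(1-p)^2>0$.

Let $\hat\gamma=\gamma^0+\eta\gamma^1$. We claim that the following hold for sufficiently small $\eta>0$:

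(a) $(G\hat\gamma)_0=(G\hat\gamma)_1=(K\hat\gamma)_0=0$, and all other entries of $G\hat\gamma$ and $K\hat\gamma$ are bounded below by one positive constant;

(b) the sequence $\hat\gamma_j-\eta\Psi$ is absolutely summable, and $\sum_j(\hat\gamma_j-\eta\Psi)w^j>0$ for $|w|=1$.

The equalities in (a) follow from (3.18)–(3.20). For the inequalities, choose $J$ such that $(G\gamma^1)_j$ and $(K\gamma^1)_j$ exceed half their limits when $|j|>J$. Since $G\gamma^0\ge0$ and $K\gamma^0\ge0$, this settles the indices $|j|>J$ for every $\eta>0$. For $j\ge2$, we have $(G\hat\gamma)_j=\eta$. Each of the finitely many remaining entries is positive at $\eta=0$, by (3.18) and (3.19), and stays positive for small $\eta$.

Property (b) follows from (3.17), since $\gamma^1_j-\Psi$ is even and absolutely summable. We fix an $\eta$ for which (a) and (b) hold.

**Step 4: a periodic sequence.** Let $M\ge2$ and $n=2M+1$. Let $\gamma$ be the $n$-periodic sequence that agrees with $\hat\gamma$ for $|j|\le M$. It is even. The three entries that vanish in (a) involve only the indices $|j|\le2$, so they also vanish for $\gamma$.

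Since $\hat\gamma_j\to\eta\Psi$ as $|j|\to\infty$,
$$\max_{|j|\le M+2}|\gamma_j-\hat\gamma_j|\to0\qquad(M\to\infty).$$
By (a), for large $M$ we have $(G\gamma)_j\ge0$ and $(K\gamma)_j\ge0$ for $|j|\le M$. By periodicity, this holds for all $j$.

The eigenvalues of the circulant matrix $(\gamma_{i-j})$ are the numbers
$$\sum_{|j|\le M}(\hat\gamma_j-\eta\Psi)w^j+\eta\Psi\sum_{|j|\le M}w^j,\qquad w^n=1.$$
The last sum equals $n$ or $0$. By (b), the first sum converges uniformly on the unit circle to a positive continuous function. So all eigenvalues are positive for large $M$, and (3.16) holds. □

**Remark 3.2.** As $\kappa\to\infty$, we have $c\to0$ and $\rho(\lambda\mu)^2\to(1+\lambda\mu)^{-1}$. Every kernel in $\mathcal H_{\alpha,\beta}(\mathbb R^n)$ is Legendre. Theorem 3.4 therefore shows that the factor in (1.3) cannot be decreased for all Legendre kernels at once, even if a problem-dependent constant is allowed in front. Some restriction on the kernel is necessary for an improvement such as (3.3).

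**Remark 3.3.** Sharpness refers to the whole class of kernels, with unrestricted dimension, and special cases can be faster. Let $\lambda_k\equiv\lambda$. In the notation of the proof of Theorem 3.1, (3.7) at $w=0$ and $g\ge0$ give $q\langle y',x'\rangle\le\langle y,x'\rangle$. If $n=1$, this implies $q|y'|\le|y|$. If $h$ is twice differentiable at $x^*$ with Hessian $Q$, it implies $q\|x'\|_Q\le(1+o(1))\|x\|_Q$ as $k\to\infty$, where $\|x\|_Q^2=\langle Qx,x\rangle$. In both cases the asymptotic factor is at most $1/q$. In particular, the kernel of Theorem 3.4 is not twice differentiable at the solution.

## 4. Conclusions

For $\alpha$-strongly convex, $\beta$-smooth kernels and relatively $\mu$-strongly convex objectives, the dimension-free worst-case linear factor of BPPA is $\rho(\lambda\mu)$ for the iterates and $\rho(\lambda\mu)^2$ for the function values, for every $\lambda>0$. The underlying Lyapunov estimate is attained for every finite sequence of proximal parameters. For a constant parameter, one finite-dimensional problem attains the rate at all iterations. We have not determined the best constant in front of $P_k$ in (3.9), or the smallest dimension in which Theorem 3.4 holds.
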